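# On the Sample Complexity of Nonsmooth Nonconvex Learning under Unlimited Data Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldstein stationarity is the usual target when a loss is Lipschitz but neither smooth nor convex. One pass over $O(\delta^{-1}\epsilon^{-3})$ samples finds a $(\delta,\epsilon)$-stationary point of the population risk in any dimension. The known matching lower bounds count gradient queries, so they leave open how much data the task needs. We prove that for $\exp(-\epsilon^{-2})\le\delta\le1$, the dimension-free sample complexity is $\delta^{-1}\epsilon^{-3}$ up to one logarithmic factor. This holds even if the learner sees each sampled loss in full and has unlimited computation. The exponent 2 in this range is sharp: for every $a>0$ and $\delta\le\exp(-\epsilon^{-2-a})$, a new one-pass algorithm beats $\delta^{-1}\epsilon^{-3}$ by more than any power of $\log(1/\delta)$. Even for arbitrarily small radii, $\delta^{-1+O(\epsilon^2)}$ samples remain necessary.

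## 1 Introduction

Losses built from ReLU units, maxima or inner optimization problems are often Lipschitz without being smooth or convex. The standard goal for such losses is a $(\delta,\epsilon)$-stationary point: a point at which some convex combination of gradients from within distance $\delta$ has norm at most $\epsilon$ (Goldstein, 1977; Zhang et al., 2020). For $G$-Lipschitz losses with initial gap $\Delta$, Cutkosky et al. (2023) reach this goal with $O(G^2\Delta\delta^{-1}\epsilon^{-3})$ stochastic gradients.

Their method evaluates each sample once, whereas a learner may revisit its data as often as it likes. The difference can be large. For convex losses, the number of queries needed to make the gradient small is polynomial in the smoothness constant, but the number of samples is only polylogarithmic (Foster et al., 2019). This leads to the following question: **How many samples does nonsmooth nonconvex learning require when the data can be reused without limit?**

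We study this question for the problem
$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_{z\sim\mathcal D}[f(x;z)].$$
The answer depends on two ratios,
$$S=G/\epsilon,\qquad H=\Delta/(\delta\epsilon).$$
Estimating one gradient takes about $S^2$ samples, a descent path has about $H$ steps of length $\delta$, and the one-pass rate is $S^2H$. Our contributions are the following.

- We prove that every learner needs $\Omega\big(S^2H^{1-C/S^2}/\log(SH)\big)$ samples. This settles the sample complexity up to one logarithm whenever $\log H=O(S^2)$. To our knowledge, the previous lower bound for unrestricted learners was $\Omega(S^2)$.
- We give an algorithm whose cost is smaller than $S^2H$ by more than any power of $\log H$ once $\log H\ge S^{2+a}$. In particular, $o(1/\delta)$ stochastic gradients suffice at every fixed accuracy.
- We develop an embedding lemma that forces every stationary point to solve a long chain of estimation problems. The Lipschitz constant of the loss does not grow with the length of the chain.

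## 2 Related Work

**Nonsmooth Nonconvex Optimization.** Zhang et al. (2020) gave the first dimension-free rates for Goldstein stationarity. The closest work to ours is Cutkosky et al. (2023). Besides the $O(S^2H)$ rate, they derive a matching query lower bound for $H\lesssim S^2$ from the smooth construction of Arjevani et al. (2023). Further results on query complexity appear in Jordan et al. (2023) and Kornowski (2026). Query lower bounds do not constrain a learner that knows each sampled function everywhere.

**Sample Complexity of Stationarity.** Foster et al. (2019) study the access model we use and obtain $\widetilde\Theta(\epsilon^{-2})$ for smooth convex problems. Arora et al. (2023) point out the lack of stronger lower bounds without convexity. Areces et al. (2026) treat nonsmooth convex losses. Kornowski et al. (2025) show that empirical Goldstein stationarity generalizes, with a sample size that grows with the dimension.

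**Adaptive Data Analysis and Metric Embeddings.** The strategy of identifying the samples behind an answer and excluding them from later queries is due to Hardt and Ullman (2014) and Steinke and Ullman (2015). Our inner-product test follows Dwork et al. (2015). Attias et al. (2024) show that accurate convex learning must memorize $\Omega(\epsilon^{-2})$ samples. Our weights adapt Bourgain's (1986) embedding of trees, and our algorithm uses the parallelogram argument behind his distortion lower bound. We also use random Fourier features (Rahimi and Recht, 2007) and the extension theorem of Lang and Schroeder (1997).

## 3 Preliminaries, Notations and Problem Setup

Norms are Euclidean, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when the inequality holds in both directions. The Clarke subdifferential of $F$ is $\partial F$.

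**Definition 3.1.** Let $\partial_\delta F(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial F(x')$. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta F(x)$ contains a vector of norm at most $\epsilon$.

**Remark:** The Clarke subdifferential is the convex hull of limits of gradients taken outside any given null set (Clarke, 1983, Theorem 2.5.1). Consequently,
$$\langle\nabla F(x'),e\rangle\le-\tfrac14\ \text{ for a.e. }x'\in B(x,2\delta)\quad\Longrightarrow\quad\|g\|\ge\frac1{4\|e\|}\ \text{ for all }g\in\partial_\delta F(x).\tag{1}$$

**Assumption 3.2.** Every loss $f(\cdot;z)$ is $G$-Lipschitz on $\mathbb R^d$, and $F(0)-\inf F\le\Delta$.

**Definition 3.3.** A *learner* is a possibly randomized map from $n$ independent sampled functions $f(\cdot;z_i)$ to a point. The *sample complexity* $n^*$ is the least $n$ such that, in every dimension, some learner returns a $(\delta,\epsilon)$-stationary point of $F$ with probability at least $2/3$ on every instance satisfying Assumption 3.2.

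## 4 Sample Complexity Bounds and Analysis

### 4.1 Design and Technique Overview

**Instance Design.** The hard instance contains $K$ mean-estimation problems, each depending on the answers to the earlier ones. An accurate answer is unusually correlated with $\Omega(S^2)$ samples. After that answer is given, those samples carry no information about the later problems. Solving all the problems therefore takes $\Omega(KS^2)$ samples.

**Main Challenges.** First, every stationary point must encode a solution of the whole chain, including saddles and points far from the intended descent path. Second, the loss must stay $G$-Lipschitz. A path of $H$ orthogonal steps ends at distance $\delta\sqrt H$ from its start, so the loss can drop by $\epsilon\delta H$ along it only if $H\le S^2$. Chains of orthogonal steps thus cannot reach small radii.

**Technique Overview.** We store the answers at geometrically decreasing scales in one vector, and encode this vector at increasing resolution as a clock coordinate advances. Older parts of the code grow, so different histories move apart fast enough for a Lipschitz function to treat them differently. This growth also removes stationary points between histories, because turning the clock back brings competing codewords together. For very long chains, we enlarge the old parts only during the gaps of a Cantor-like set of times.

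**Algorithm Design.** A Lipschitz function cannot decrease steadily along a path that bends at every scale. Algorithm 1 uses this fact by trying to repeat its last displacement. A successful attempt saves work. A failed attempt shows that the path bends, and the total amount of bending is limited.

> **Algorithm 1** $\mathrm{Double}(k,x)$, given a routine $\mathrm{Step}$ and parameters $p,\eta$
>
> 1. If $k=0$, return $(\mathrm{Step}(x),1)$.
> 2. Set $(u_1,s_1)=\mathrm{Double}(k-1,x)$.
> 3. Estimate $F(x)-F(x+2u_1)$ to within $\zeta=2^k\eta p/16$.
> 4. If the estimate is at least $(1-\eta)2^kp+\eta ps_1+\zeta$, return $(2u_1,s_1)$.
> 5. Otherwise set $(u_2,s_2)=\mathrm{Double}(k-1,x+u_1)$ and return $(u_1+u_2,s_1+s_2)$.

### 4.2 Main Results

**Theorem 4.1.** If $S\ge C$ and $H\ge C\log S$, then
$$n^*\ \ge\ \frac{c\,S^2H^{1-C/S^2}}{\log(SH)}.$$

**Theorem 4.2.** If $S\ge1$ and $H\ge2$, then
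$$n^*\ \le\ C\,S^2H\log H\cdot\exp\!\Big(-c\,\big(S^{-2}\log H\big)^{1/3}\Big).$$
The algorithm evaluates one gradient per sample.

**Remark 1:** When $\log H=O(S^2)$, Theorem 4.1 and the upper bound of Cutkosky et al. (2023) give
$$\frac{G^2\Delta}{\delta\epsilon^3\log(SH)}\ \lesssim\ n^*\ \lesssim\ \frac{G^2\Delta}{\delta\epsilon^3}.$$
The lower bound applies in particular to stochastic gradient methods. Up to the logarithm, it extends their query bound from $H\lesssim S^2$ to $H\le e^{O(S^2)}$.

**Remark 2:** Fix $a>0$. When $\log H\ge S^{2+a}$, Theorem 4.2 gives $n^*\le CS^2H\log H\cdot\exp(-c(\log H)^{a/(6+3a)})$. No lower bound of the form $S^2H/\operatorname{polylog}(SH)$ can therefore hold in this range.

**Remark 3:** The two theorems do not match beyond the threshold. For fixed small $\epsilon$ and $\delta\to0$, they place $n^*$ between $\delta^{-1+O(\epsilon^2/G^2)}$ and $o(1/\delta)$. The hard instance has finite but exponentially large dimension.

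### 4.3 Proof Sketch

We state three lemmas and deduce Theorem 4.1. Complete proofs of the lemmas and of Theorem 4.2 are in the appendices. The first lemma packages the chain of estimation problems as one nonnegative residual $V$.

**Lemma 4.3 (Hard Residual).** Let $K\ge1$ be an integer, $\sigma\ge1$ and $\varsigma>0$. Let $\varphi(j,v)$ be defined for $j$ in an interval and $v\ge0$. Suppose that it has a bounded Lipschitz gradient and vanishes for all $v\le v_0$, for some $v_0>0$.

There are a Euclidean space $\mathcal E$ and a random pair $(\mathcal D,V)$, where $V:\mathcal E\to[0,\infty)$ and each sample $z\sim\mathcal D$ specifies a function $V_z:\mathcal E\to[0,\infty)$, with the following properties. Properties (a)–(c) hold for every realization.

(a) $V$ is $C$-Lipschitz and $V_z$ is $C\sigma$-Lipschitz. Both are $C^1$ where positive, and $V_z(0)\le1$.

(b) If $V(b)>0$, some unit vector $\xi_0$ satisfies $\langle\nabla V(b'),\xi_0\rangle\le-c$ whenever $\|b'-b\|\le cV(b)$.

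(c) The function $\mathbb E_z\varphi(j,V_z(b))-\varphi(j,V(b))$ is $\varsigma$-Lipschitz in $(j,b)$.

(d) Every estimator $\hat b$ based on $n\le10^{-5}K\sigma^2$ samples satisfies $\Pr\big[V(\hat b)\le(2K\sigma)^{-CK}\big]\le1/10$.

**Lemma 4.4 (Embedding Lemma).** Let $\sigma,T\ge C$. There are $\varphi$ and $\varsigma$, depending only on $\sigma$ and $T$, with the following property. For every $\mathcal E$ there are a map $A:\mathbb R^d\to\mathcal E$ and a rule turning $V_z$ into a loss $f(\cdot;z)$ on $\mathbb R^d$ such that, whenever (a)–(c) hold:

(i) every loss is $C$-Lipschitz, and $F(0)-\inf F\le2T$;

(ii) every $(c\sigma,c/\sigma)$-stationary point $x$ of $F$ satisfies $V(A(x))\le C\sigma\exp(-cT^{1-1/\sigma^2})$.

**Remark:** The map $A$ does not depend on $\mathcal D$ or $V$. A learner that finds a stationary point can therefore compute a point of exponentially small residual.

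*Proof of Theorem 4.1.* Replace the loss of Lemma 4.4 by $\alpha f(x/\alpha';z)$. Its Lipschitz constant becomes $C\alpha/\alpha'$, its gap bound becomes $2\alpha T$, and the stationarity parameters become $c\sigma\alpha'$ and $c\alpha/(\sigma\alpha')$. Equating these four quantities to $G,\Delta,\delta,\epsilon$ gives $\sigma\asymp S$ and $T\asymp H$.

Take $K=\lfloor c'T^{1-1/\sigma^2}/\log(\sigma T)\rfloor$ for a small constant $c'$. The hypotheses imply $K\ge1$. Indeed, $T^{1-1/\sigma^2}\ge T/e$ if $\log T\le\sigma^2$, and otherwise $T^{1-1/\sigma^2}\ge\sqrt T$ with $T\ge\sigma$. For this $K$, the bound in Lemma 4.4(ii) is at most $(2K\sigma)^{-CK}$.

By Lemma 4.3(d), a learner with $n\le10^{-5}K\sigma^2$ samples succeeds with probability at most $1/10$ on the random instance. It therefore does so on some fixed instance. ∎

The last lemma quantifies the work saved by Algorithm 1.

**Lemma 4.5 (Extrapolation).** Let $F$ be 1-Lipschitz and $0<\eta\le1/2$. Suppose that every call $\mathrm{Step}(x)$ returns $u$ with $F(x+u)\le F(x)-p$ and $\|u\|\le\Lambda p$, and that all estimates in line 3 are accurate. Then the output $(u,s)$ of $\mathrm{Double}(k,x)$ satisfies
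$$F(x)-F(x+u)\ge(1-\eta)2^kp+\eta ps,\qquad\frac{\|u\|^2}{4^kp^2}+k\eta^2\Big(\frac s{2^k}-\frac34\Big)_+^2\le\Lambda^2.$$

**Remark:** The counter $s$ is the number of calls to $\mathrm{Step}$. For $k\ge64\Lambda^2/\eta^2$, the algorithm obtains almost the progress of $2^k$ calls while making at most $\frac78\,2^k$ of them.

## 5 Conclusion

We determined the dimension-free sample complexity of Goldstein stationarity up to one logarithmic factor for all $H\le e^{O(S^2)}$. In this range, unlimited data reuse saves at most a logarithm over a single pass. For much smaller radii, extrapolation improves on the rate $\delta^{-1}\epsilon^{-3}$. The exact rate for those radii remains open, as does the sample complexity in polynomial dimension.

## References

- Areces, F., Duchi, J., and Sommers, M. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883, 2026.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
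- Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., and Ullah, E. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- Attias, I., Dziugaite, G. K., Haghifam, M., Livni, R., and Roy, D. Information complexity of stochastic convex optimization. *ICML*, 2024.
- Bishop, R. and O'Neill, B. Manifolds of negative curvature. *Transactions of the AMS*, 1969.
- Bourgain, J. The metrical interpretation of superreflexivity in Banach spaces. *Israel Journal of Mathematics*, 1986.
- Clarke, F. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.
- Foster, D., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
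- Goldstein, A. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.
- Hardt, M. and Ullman, J. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- Jordan, M., Kornowski, G., Lin, T., Shamir, O., and Zampetakis, M. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
- Kornowski, G. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- Kornowski, G., Liu, D., and Talwar, K. Improved sample complexity for private nonsmooth nonconvex optimization. *ICML*, 2025.
- Lang, U. and Schroeder, V. Kirszbraun's theorem and metric spaces of bounded curvature. *GAFA*, 1997.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- Steinke, T. and Ullman, J. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
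- Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

## A Proof of Lemma 4.3

Notation introduced in this appendix is local to it. For a vector $a$ in any Euclidean space, write $\bar a=a/\sqrt{1+\|a\|^2}$. This map is smooth and 1-Lipschitz, with values in the unit ball. Set
$$P=\lceil10^3K\sigma\rceil,\qquad N=P^{10},\qquad m=P^{11}.$$

### A.1 The Chain of Estimation Problems

**Shifts.** A shift is a pair of integers $\omega=(\omega',\omega'')$ with $0\le\omega'<P^2$ and $0\le\omega''<mP^2$. It gives a real number $t$ the label $\operatorname{lab}_\omega(t)=\lfloor Pt+\omega'/P^2\rfloor$.

The *cells* of a shift are the half-open cubes of side $1/m$ that have corners in $\frac1m\big(\mathbb Z+\frac{\omega''}{mP^2}\big)^m$ and meet the unit ball. We identify a cell with its center $c$. Thus $\|c\|\le2$, and $c$ is within $m^{-1/2}$ of every point of the cell.

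For each cell fix a smooth $P^C$-Lipschitz bump $\chi_{\omega,c}:\mathbb R^m\to[0,1]$. It is supported inside the cell and equals 1 at points of the cell at distance at least $1/(2m^2P^2)$ from the boundary. We use two facts.

- **(F1)** A given point of the unit ball has bump value 1 in its cell for all but a $P^{-2}$ fraction of the $\omega''$. Indeed, each coordinate excludes at most one value.
- **(F2)** For a given $t$, the label is constant on $(t-P^{-3}/2,\ t+P^{-3}/2)$ for all but a $P^{-2}$ fraction of the $\omega'$.

**Nodes.** Let $M$ be an integer to be chosen later. A node of depth $k$ is a tuple $u=(\iota,\omega_1,\dots,\omega_{k-1})$ with root $\iota\in[M]$. Its prefix of depth $j$ is $u_j$. Let $E_k$ be the space of arrays $a_k=(a_u)$, with one block $a_u\in\mathbb R^m$ for each node of depth $k$. The inner product on $E_k$ is the average over nodes of the blockwise inner products.

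**Keys.** A key of depth $k$ is a tuple $\kappa=(u;c_1,l_1,\dots,c_{k-1},l_{k-1})$, where $u$ has depth $k$, each $c_j$ is a cell of $\omega_j$, and each $l_j$ is an integer. For every key, draw an independent uniformly random linear isometry $U_\kappa:\mathbb R^{N+1}\to\mathbb R^m$. These isometries determine the instance.

Let $e_0,\dots,e_N$ be the standard basis. Put $v_0=e_0$ and $v_i=e_0+\sigma e_i$ for $i\in[N]$. Given a node and a sequence of cells, each index $i\in\{0,\dots,N\}$ has its own keys $\kappa^i_1,\kappa^i_2,\dots$. Their labels are defined recursively by
$$l_j=\operatorname{lab}_{\omega_j}\big(\langle c_j,U_{\kappa_j^i}v_i\rangle\big).$$

**Samples.** To draw $z\sim\mathcal D$, choose an independent uniform index in $[N]$ for every root. The sample consists of the smooth maps $Y_k:E_1\times\dots\times E_{k-1}\to E_k$, for $k\le K$, given by
$$Y_k(a_{<k})_u=\sum_{c_1,\dots,c_{k-1}}\ \prod_{j<k}\chi_{\omega_j,c_j}(\bar a_{u_j})\ U_{\kappa_k^i}v_i .$$
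Here $i$ is the index chosen at the root of $u$. Let $\mu_k=\mathbb E_zY_k$.

At most one term of the sum is nonzero, and a prefix of a uniform node is uniform. Hence $\|Y_k\|\le2\sigma$, and $Y_k$ is $B$-Lipschitz with $B=P^C$ independent of $M$. Independence across roots gives
$$\mathbb E_z\langle e,Y_k(a_{<k})-\mu_k(a_{<k})\rangle^2\le4\sigma^2\|e\|^2/M\qquad\text{for all }e\in E_k.\tag{2}$$

### A.2 Auxiliary Lemmas

Given $a=(a_1,\dots,a_K)$ and a node $u$ of depth $k$, let $c_j$ be the cell containing $\bar a_{u_j}$. Let $\mu_k^0\in E_k$ have the unit blocks $\mu^0_u=U_{\kappa_k^0}e_0$.

**Lemma A.1.** For every $a$ and every realization of the isometries, $\|\mu_k(a_{<k})-\mu_k^0\|\le0.01$.

*Proof.* Call $u$ good if, for every $j<k$, the bump at $\bar a_{u_j}$ equals 1 and the conclusion of (F2) holds at $t=\langle c_j,U_{\kappa_j^0}e_0\rangle$. The point $\bar a_{u_j}$ does not depend on $\omega_j$, and $t$ does not depend on $\omega_j'$. By (F1) and (F2), at most a $2K/P^2$ fraction of the nodes are bad. On those nodes the two blocks differ by at most $3\sigma$.

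Let $u$ be good. If $\kappa_j^i=\kappa_j^0$ but $\kappa_{j+1}^i\ne\kappa_{j+1}^0$, then $\sigma|\langle c_j,U_{\kappa_j^0}e_i\rangle|\ge P^{-3}/2$. By Bessel's inequality, this happens for at most $16\sigma^2P^6$ indices at each $j$. All remaining indices use the isometry $U_{\kappa_k^0}$. Also, $\frac1N\sum_{i\ge1}v_i$ is within $\sigma/\sqrt N$ of $e_0$. Altogether,
$$\|\mu_k-\mu_k^0\|\le\frac{3\sigma\sqrt{2K}}P+\frac{64K\sigma^3P^6}N+\frac\sigma{\sqrt N}\le0.01.\qquad∎$$

**Lemma A.2.** If $a$ is computed from $n\le10^{-5}K\sigma^2$ samples, then
$$\Pr\big[\langle\bar a_k,\mu_k(a_{<k})\rangle\ge1/8\text{ for all }k\big]\le1/10.$$

*Proof.* For a key $\kappa$, let $I_\kappa$ be the set of indices that were sampled at its root and whose own key, along the node and cells of $\kappa$, equals $\kappa$. Let $\mathcal G$ be generated by the estimator's randomness, the sampled indices, and all vectors $U_\kappa v_i$ with $i\in I_\kappa$. Then $a$ is $\mathcal G$-measurable.

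Each $I_\kappa$ is determined by the sampled indices and the vectors revealed at smaller depths. Revealing the vectors one depth at a time therefore shows the following. Given $\mathcal G$, the isometries are independent, and each is uniform subject to its revealed values.

Fix a node $u$ of depth $K+1$, with the cells $c_k$ determined by $a$. Write $I_k=I_{\kappa_k^0}$. These sets decrease with $k$, and $|I_1|\le n$.

Fix $k$, and condition on $\mathcal G$ and all isometries of depth less than $k$. This determines $\kappa_k^0$. Put $U=U_{\kappa_k^0}$ and
$$v=\sigma e_0-\sum_{i\in I_k}e_i .$$
The vector $v$ is orthogonal to every $v_i$ with $i\in I_k$. Thus $Uv$ is uniform on a centered sphere in a subspace of dimension $m-|I_k|$. In particular, $X_k=\langle c_k,Uv\rangle$ satisfies $\mathbb EX_k^2\le4(\sigma^2+n)/(m-n)$.

An index $i\in I_{k+1}$ receives the same label as index 0, so $\sigma|\langle c_k,Ue_i\rangle|<1/P$. Applying Bessel's inequality to the indices in $I_k\setminus I_{k+1}$ gives
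$$|\langle\bar a_{u_k},\mu_{u_k}^0\rangle|\le\frac1{\sqrt m}+\frac{|X_k|}\sigma+\frac n{\sigma^2P}+\frac2\sigma\sqrt{|I_k\setminus I_{k+1}|}.$$
We have $\sum_k|I_k\setminus I_{k+1}|\le n$. Hence the root mean square of the left side, over $k$, $u$ and all randomness, is at most $0.001+2\sqrt{n/(K\sigma^2)}\le0.01$.

By Cauchy–Schwarz, $\langle\bar a_k,\mu_k^0\rangle^2$ is at most the average of $\langle\bar a_u,\mu_u^0\rangle^2$ over nodes of depth $k$. Lemma A.1 now gives $\mathbb E\frac1K\sum_k\langle\bar a_k,\mu_k\rangle^2\le0.02^2$. Markov's inequality finishes the proof. ∎

### A.3 The Residual

Let $g(a,y)=\frac14\sqrt{1+\|a\|^2}-\langle\bar a,y\rangle$. For $0.9\le\|y\|\le1.1$, this function has two properties.

First, $\|\nabla_ag\|\ge c$ wherever $g\ge0$. Indeed, a critical point must have the form $a=ty/\|y\|$ with $t(1+t^2)=4\|y\|$. It is thus unique and is the global minimizer. Its value is negative because $g<0$ at $t=1$. Moreover, $\|\nabla_ag\|\to1/4$ as $\|a\|\to\infty$. Compactness in the plane spanned by $a$ and $y$ gives the claim.

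Second, $g_+\nabla_ag$ is $C$-Lipschitz in $(a,y)$. This holds because $|g|\lesssim1+\|a\|$, the gradient of $g$ is bounded, and the derivative of $\nabla_ag$ is $O(1/(1+\|a\|))$.

Put $\rho=c'/(KB)$ for a small constant $c'$. On $\mathcal E=\prod_kE_k$, with $a_k=\rho^{-k}b_k$, define
$$\mathbf g_z(b)=\big(\rho^kg(a_k,Y_k(a_{<k}))\big)_{k\le K},\qquad V_z=\|(\mathbf g_z)_+\|.$$
Define $\mathbf g$ and $V$ in the same way with $\mu_k$ in place of $Y_k$. Since $g$ is affine in $y$, we have $\mathbf g=\mathbb E_z\mathbf g_z$.

**Property (a).** The derivative of the $k$th component of $\mathbf g_z$ in $b_k$ has norm at most $1/4+\|Y_k\|$. Its derivative in $b_{<k}$ has norm at most $B\rho$. The same bounds hold for $\mathbf g$ with $\mu_k$ in place of $Y_k$. This gives both Lipschitz bounds. Also, $V_z(0)\le\rho$.

**Property (b).** Let $\Xi(b)=\big(\rho^k(g_+\nabla_ag)(a_k,\mu_k(a_{<k}))\big)_k$. The two properties of $g$ show that $\|\Xi\|\ge cV$ and that $\Xi$ is $C$-Lipschitz. The derivative bounds above give $\|V\nabla V-\Xi\|\le\sqrt KB\rho V$. For small $c'$, the vector $\xi_0=-\Xi(b)/\|\Xi(b)\|$ therefore works.

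**Property (c).** The map $(j,\mathbf t)\mapsto\varphi(j,\|\mathbf t_+\|)$ has a Lipschitz gradient. By (2), $\mathbb E_z\|\mathbf g_z(b)-\mathbf g(b)\|\le2\sigma/\sqrt M$. The Jacobians $D\mathbf g_z$ have norm $O(\sigma)$ and mean $D\mathbf g$. By the chain rule, the gradient of the difference in (c) tends to zero uniformly as $M\to\infty$. We choose $M$ large enough.

**Property (d).** If $V(b)\le\rho^K/8$, then $g(a_k,\mu_k)\le1/8$ for every $k$, and so $\langle\bar a_k,\mu_k\rangle\ge1/8$ for every $k$. Lemma A.2 applies. ∎

## B Technical Lemmas for the Embedding

Fix $\sigma,T\ge C$. No constant below depends on $\dim\mathcal E$.

### B.1 Levels and Weights

Let $Q=2^{\lceil\sigma^2\rceil}$. Let $\mathcal C$ be the set of nonnegative integers whose base-$Q$ digits are all even. For a time $\tau\in\mathbb R$, define
$$\ell(\tau)=1+\tfrac1{10}\operatorname{dist}\big(\tau,\mathcal C\cup(-\infty,0]\big),\qquad w(\tau)=\sqrt{\ell(\tau)(\sigma^2+\ell(\tau))}.$$
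Then $\max\{\sigma,\ell\}\le w\le2\sigma\ell$, and $w$ is $\sigma$-Lipschitz.

Put $\tau_0=0$, $\ell_i=\ell(\tau_i)$, $w_i=w(\tau_i)$ and $\tau_{i+1}=\tau_i+\ell_i$. The ratios $\ell_{i+1}/\ell_i$ and $w_{i+1}/w_i$ lie in $[0.9,1.1]$. The *level* $k(\tau)$ is the largest $i$ with $\tau_i\le\tau$, or 0 if $\tau<0$. We omit the argument of $k$, $\ell$ and $w$ when it is the current time.

**Lemma B.1.** (a) For $\tau\ge1$, we have $k(\tau)+1\ge\frac14\tau^{1-1/\sigma^2}$. (b) Every interval $J\subset[0,\infty)$ satisfies $Q^2\ell\ge|J|$ on at least a tenth of its length.

*Proof.* (a) If $Q^q\le\tau<Q^{q+1}$, counting digits gives $|\mathcal C\cap[0,\tau]|\ge\tau2^{-q}/4\ge\frac14\tau^{1-1/\sigma^2}$. An interval $[\tau_i,\tau_{i+1})$ that meets $\mathcal C$ has length at most $10/9$, so it contains only one point of $\mathcal C$.

(b) The claim is trivial if $|J|\le Q^2$. Otherwise choose $q$ with $Q^q\le|J|/10<Q^{q+1}$. For integers $t\ge0$, the intervals $[(2t+1)Q^q,(2t+2)Q^q)$ avoid $\mathcal C$. Their middle halves cover at least a tenth of $J$, and on them $\ell\ge Q^q/40\ge|J|/Q^2$. ∎

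We use *registers* indexed by $i\in\{*,0,1,\dots,k(T+2)+1\}$. Each has a weight $W_i(\tau)$ and an amplitude $R_i(\tau)$. Let $\phi(t)$ equal $0$ for $t\le0$, $\sin^2(\pi t/6)$ on $[0,3]$, and $1$ for $t\ge3$. Set $W_*=R_*^2=\sigma^2$, and for $i\ge0$ set
$$W_i(\tau)=\big(w_i^2+\ell_i(\tau-\tau_i)\big)\,\phi\Big(\frac{\tau-\tau_i}{\ell_i}\Big),$$
$$R_i(\tau)^2=w_i^2+\ell_i\int_{\tau_i}^{\max\{\tau,\tau_i\}}\min\Big\{1,\ u-\tau_i,\ \Big(2-\frac{u-\tau_i}{Q^2\ell(u)}\Big)_+\Big\}\,du.$$
We call $\tau-\tau_i$ the *age* of register $i$. For arrays $y=(y_i)$, put $\|y\|_\tau^2=\sum_iW_i(\tau)\|y_i\|^2$. This seminorm is nondecreasing in $\tau$.

**Lemma B.2.**

(a) $W_i\lesssim R_i^2$ for all $i$, and $R_i^2\lesssim W_i$ for $i<k$. Also, $R_i\lesssim(10/9)^{k-i}w$ for $0\le i\le k+1$.

(b) $R_i\ge\sigma$ and $0\le R_i'\le R_i/\sigma^2$. The vector $R'=(R_i')_i$ has norm $O(\sigma)$ and is $C$-Lipschitz in $\tau$.

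(c) $0\le W_i'\lesssim\min\{\sigma\sqrt{W_i},R_i^2\}$, and $\sum_i|W_i''|\lesssim\sigma^2$ almost everywhere.

(d) If $\|y_i\|\le5$ for all $i\ne*$, then $\partial_\tau\|y\|_\tau\lesssim w/\ell\le2\sigma$.

*Proof.* (a) By Lemma B.1(b), $R_i^2\asymp w_i^2+\ell_i(\tau-\tau_i)_+$. Now use $\phi(1)=1/4$ and the bounds on consecutive ratios.

(b) The first two claims follow from the definition. For $i<k$, the Lipschitz continuity of $\ell$ gives
$$\frac{\ell_i^2}{R_i^2}\lesssim\int_{\tau_i}^{\tau_{i+1}}\frac{du}{\ell(\tau)+\tau-u},\tag{3}$$
and the left side is at most 1 for every $i$. We have $R_i'\le\ell_i/R_i$, and $R_i'$ vanishes at ages above $2Q^2\ell(\tau)$. Summing (3) gives $\|R'\|^2\lesssim\log Q\lesssim\sigma^2$.

The integrand in the definition of $R_i^2$ is 2-Lipschitz. Its derivative vanishes except at ages in $[0,1]\cup[Q^2\ell,2Q^2\ell]$. Over those ages, the sum of $\ell_i^2/R_i^2$ is $O(1)$. Differentiating twice gives $\|R''\|\lesssim1+\|R'\|/\sigma^2\lesssim1$.

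(c) Call register $i$ *young* if its age is in $[0,3\ell_i]$. At most five registers are young at any time, and they have $\ell_i\asymp\ell$. Differentiation gives $W_i'\lesssim(w/\ell)\sqrt{W_i}$ and $|W_i''|\lesssim\sigma^2$ for them. Older registers have $W_i'=\ell_i$. These formulas give (c).

(d) Young registers contribute $O((w/\ell)\|y\|_\tau)$ to $\sum_iW_i'\|y_i\|^2$. Older registers of age at most $\|y\|_\tau$ have $\sum\ell_i\le\|y\|_\tau$, so they contribute at most $25\|y\|_\tau$. The rest have $W_i'\le W_i/\|y\|_\tau$, so they contribute at most $\|y\|_\tau$. ∎

### B.2 The Code

For independent standard Gaussian vectors $g_1,\dots,g_L\in\mathcal E$, let
$$\psi(b)=L^{-1/2}(\cos\langle g_l,b\rangle,\sin\langle g_l,b\rangle)_{l\le L}.$$
Then $\|\psi\|=1$ and $\mathbb E\langle\psi(b),\psi(b')\rangle=e^{-\|b-b'\|^2/2}$. By the uniform law of large numbers on compact sets, we can fix $L$ and a realization for which
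$$\|D\psi(b)\xi\|\asymp\|\xi\|,\qquad\|D^2\psi(b)[\xi,\xi]\|\le2\|\xi\|^2,\qquad\|\psi(b)-\psi(b')\|\asymp\min\{1,\|b-b'\|\}.$$
The last estimate holds for $\|b-b'\|$ up to any prescribed bound. For nearby points it follows from the first two.

Define the code by $\Psi_*(b)=b$ and $\Psi_i(b)=\psi(4^ib)$. We take the prescribed bound so large that the last estimate applies in every register whenever $\|b-b'\|\le T^2$. Write $D_\tau(b,b')=\|\Psi(b)-\Psi(b')\|_\tau$.

Interpolate the values $4^iw_i$ linearly between the times $\tau_i$, and extend by a constant for $\tau<0$. The slope on $[\tau_i,\tau_{i+1}]$ lies in $[2.6,3.4]\cdot4^iw_i/\ell_i$, so the slopes increase. Convolution with a bump supported in $[-1,1]$ gives a smooth, convex, nondecreasing function $\lambda$ with $\lambda(\tau)\asymp4^kw$.

Let $\mathbb W$ be $\mathbb R\times\mathcal E$ with the Riemannian metric $d\tau^2+\lambda(\tau)^2\|db\|^2$.

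**Lemma B.3.** Let $\tau\le T+2$ and $t=\|b-b'\|$.

(a) $\|D\Psi\,\xi\|_\tau\asymp\lambda\|\xi\|$ and $\|D^2\Psi[\xi,\xi]\|_\tau\lesssim\lambda^2\|\xi\|^2/w$. The upper bounds also hold with the weights $R_i^2$ on the registers $*,0,\dots,k+1$.

(b) $D_\tau(b,b')\gtrsim\min\{w,\lambda t\}$ and $\operatorname{dist}_{\mathbb W}((\tau,b),(\tau,b'))\lesssim D_\tau(b,b')$.

(c) Let $0<\eta\le1$. Suppose that $r\ge\eta w/2$, $r^2\le25\sum_{i\ge0}W_i$ and $r/2\le D_\tau(b,b')\le4r$. Then $\partial_\tau D_\tau(b,b')^2\gtrsim\eta^4(\sigma^2+r)$.

*Proof.* (a) By Lemma B.2(a), the upper bounds are convergent geometric sums. The lower bound comes from register $k-1$, or from register $*$ if $k=0$.

(b) The first bound comes from the same register, or from register $*$ if $t>T^2$. For the second bound, the segment at constant time suffices if $k=0$ or $t<4^{-k}$. If $t>T^2$, a path through time 0 has length $O(\sigma t)$, and $\sigma t\le D_\tau$.

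It remains to treat $k\ge1$ and $4^{-k}\le t\le T^2$. Let $i\ge0$ be least with $4^{i+1}t\ge1$, and put $a=\tau-\tau_i$. Then $i<k$. The two codewords differ by $\Theta(1)$ in each register $i,\dots,k$, and by $O(4^{i'-i})$ in each register $0\le i'<i$. Summing the weights gives
$$\sum_{i'\ge i}W_{i'}\asymp a(\sigma^2+a),\qquad D_\tau^2\asymp a(\sigma^2+a)+\sigma^2t^2.\tag{4}$$
Go back to time $\tau_i$, cross from $b$ to $b'$, and return. This path has length $O(a+w_i)$ if $i\ge1$ and $O(a+\sigma t)$ if $i=0$. Both are $O(D_\tau)$ by (4).

(c) The hypotheses imply $\tau>0$ and $t\le4r/\sigma\le T^2$. If $k\ge1$, the argument of $\phi$ in register $k-1$ lies in $[1,2.1]$, so $W_{k-1}'\gtrsim\sigma^2+\ell$. There are three cases.

- Suppose $k\ge1$ and $t\ge4^{-k}$. Since $W_{i'}'\ge\ell_{i'}/4$ for $0\le i'<k$, we get $\partial_\tau D_\tau^2\gtrsim\sigma^2+a$. By (4), $r^2\lesssim a(\sigma^2+a)$. Here we use $r\le2D_\tau$ if $i\ge1$, and $r^2\le25\sum_{i'\ge0}W_{i'}$ if $i=0$. Thus $r\lesssim\sigma^2+a$.
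- Suppose $k\ge1$ and $t<4^{-k}$. Then $\eta w\lesssim r\lesssim\lambda t\lesssim w\le\sigma^2+\ell$. In particular $4^kt\gtrsim\eta$, and register $k-1$ contributes at least $c\eta^2(\sigma^2+\ell)$.
- Suppose $k=0$. Then $t\gtrsim\eta$ and $\eta^2\sigma^2\lesssim r^2\lesssim W_0\lesssim\sigma^2$. Since $\phi'\ge\phi$ on $[0,1]$, we have $W_0'\ge W_0$. So register 0 contributes at least $c\eta^4\sigma^2$. ∎

### B.3 The Decoder

We write a point of $\mathbb R^d$ as
$$x=\big(\sigma\tau,\ (R_i(\tau)y_i)_i\big)$$
and call $(\tau,y)$ its *normalized coordinates*. Let $\mathcal X$ be the set of points with $\tau\le T+2$ and $\|y_i\|\le4$ for all $i\ne*$. Put
$$r(x)=\min_b\|y-\Psi(b)\|_\tau .$$
The minimum is attained because of register $*$. Taking $b=y_*$ shows that $r^2\le25\sum_{i\ge0}W_i$ on $\mathcal X$.

For $x,x'\in\mathcal X$, Lemma B.2 gives
$$\sigma|\tau-\tau'|+\|y-y'\|_\tau+\|R(\tau)(y-y')\|\lesssim\|x-x'\|,\tag{5}$$
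where $R$ acts register by register. Together with Lemma B.2(d), this shows that every function $x\mapsto\|y-\Psi(b)\|_\tau$ is $C$-Lipschitz on $\mathcal X$. Hence so is $r$.

**Lemma B.4.** Let $\eta$ be a sufficiently small constant, and let $\Sigma=\{x\in\mathcal X:r\le\eta w\}$. There is a $C$-Lipschitz map $A:\mathbb R^d\to\mathcal E$ with the following properties. The implied constants do not depend on $\eta$.

(a) On $\Sigma$, $A(x)$ is the unique minimizer defining $r(x)$, and it is $C^1$ in the interior of $\Sigma$. Put $\nu=y-\Psi(A)$. Suppose that $|\dot\tau|\le1$, and that $\dot y=D\Psi(A)\xi-\alpha\nu+\zeta$ on the registers of positive weight, for a scalar $\alpha$. Then
$$\|\dot A-\xi\|\lesssim\eta\|\xi\|+(\eta\sigma+\|\zeta\|_\tau)/\lambda.$$

(b) Near each $x\in\mathcal X$, the Lipschitz constant of $A$ is $O(1/\lambda(\tau^\circ))$. Here $\tau^\circ=\tau$ on $\Sigma$, and $\tau^\circ\ge\tau-C(r+w)$ elsewhere.

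*Proof.* (a) Let $x\in\Sigma$, and let $b$ minimize $J_x=\frac12\|y-\Psi(\cdot)\|_\tau^2$. By Lemma B.3(a), there is a constant $c_0$ such that $\nabla^2J_x\succeq c\lambda^2I$ on the ball of radius $c_0w/\lambda$ around $b$. Any other minimizer $b'$ has $D_\tau(b,b')\le2\eta w$, so it lies in this ball by Lemma B.3(b). The minimizer is therefore unique.

The implicit function theorem gives
$$\nabla^2J_x\,\dot A=\sum_iW_iD\Psi_i^\top\dot y_i+\dot\tau\sum_iW_i'D\Psi_i^\top\nu_i .$$
By optimality, $\sum_iW_iD\Psi_i^\top\nu_i=0$. The Hessian differs from $\sum_iW_iD\Psi_i^\top D\Psi_i$ by $O(\eta\lambda^2)$. Finally, Lemma B.2(c) gives
$$\Big\|\sum_iW_i'D\Psi_i^\top\nu_i\Big\|\lesssim\sigma4^k\|\nu\|_\tau\lesssim\eta\sigma\lambda.\tag{6}$$
These three facts prove the estimate.

(b) We first show that $\pi(x)=(\tau,A(x))$ is $C$-Lipschitz from $\Sigma$ to $\mathbb W$. Take $x,x'\in\Sigma$ with $\tau\le\tau'$ and minimizers $b,b'$, and put $X=\|x-x'\|$. By (5) and the monotonicity of the seminorms,
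$$D_\tau(b,b')\le2\eta w+CX.$$
If $X\ge\eta w$, the claim follows from Lemma B.3(b).

If $X<\eta w$, then $b'$ lies in the ball of strong convexity around $b$, and $\tau'-\tau\le\ell$. We have $\nabla J_{x'}(b')=0$. Using (5) for the change in $y$ and (6) for the change in $\tau$, we obtain
$$\lambda^2\|b-b'\|\lesssim\|\nabla J_x(b')-\nabla J_{x'}(b')\|\lesssim\lambda\|y-y'\|_\tau+\sigma\lambda(\tau'-\tau)\lesssim\lambda X.$$
This proves the claim in the second case.

The manifold $\mathbb W$ is complete and simply connected. Its sectional curvatures are convex combinations of $-\lambda''/\lambda$ and $-(\lambda'/\lambda)^2$ (Bishop and O'Neill, 1969), so it is a CAT(0) space. By Lang and Schroeder (1997, Theorem A), a Lipschitz map from a subset of a Euclidean space into a complete CAT(0) space extends to the whole Euclidean space with the same constant. Write the extension of $\pi$ as $(\tau^\circ,A)$. The Lipschitz bounds for $A$ follow from the form of the metric.

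Finally, let $x\in\mathcal X$. Replace its registers $*,0,\dots,k$ by those of a nearest codeword. By Lemma B.2(a), this gives a point of $\Sigma$ with the same time at distance $O(r+w)$. Hence $\tau^\circ\ge\tau-C(r+w)$. ∎

## C Proof of Lemma 4.4

We choose absolute constants in the following order:

1. $C_0$ large, then $\eta$ small;
2. $\gamma=c\eta^4$ with $c$ small, then $\Gamma$ large;
3. $C_1,C_2,C_3$ large, in turn;
4. $\kappa$ and $\varsigma$ small, and the lower bound on $\sigma$ large.

The symbols $O(\cdot)$ and $\lesssim$ hide none of these constants, while $O_*(\cdot)$ may hide those chosen in steps 1–3.

### C.1 The Loss

Define
$$\theta(\tau)=\sigma\int_\tau^\infty\frac{du}{\lambda(u)},\qquad\beta(t)=\int_{-\infty}^t\min\{1,u_+\}\,du.$$
The function $\theta$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$, and
$$\sigma/\lambda(\tau)\lesssim\theta(\tau)\ \text{ for all }\tau,\qquad\theta(\tau)\lesssim\sigma4^{-k(\tau)}\ \text{ for }\tau\ge0.\tag{7}$$
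Set $\theta^{-1}(0)=\infty$, and let $\varphi(j,v)=\beta(j-\theta^{-1}(v))$ for $j\le T+2$. This function satisfies the hypotheses of Lemma 4.3.

On $\mathcal X$, define
$$\Theta=C_1\big(r-\gamma(\sigma+\ell)\big)_+,\qquad\Phi_z=-\tau+3\Theta+2\varphi\big(\tau-\Theta,\ V_z(A)\big).$$
Near the code, $\Phi_z$ decreases with $\tau$ until the tolerance $\theta(\tau)$ falls below the residual. Shortly after that, it increases.

Let $\operatorname{clip}:\mathbb R^d\to\mathcal X$ first replace $\tau$ by $\min\{\tau,T+2\}$. It then projects each Euclidean block $x_i$, $i\ne*$, onto the ball of radius $4R_i$, evaluated at the new time. By Lemma B.2(b), this map is $C$-Lipschitz, and so is
$$\Pi(x)=\Big(\sum_{i\ne*}\big(\|x_i\|-2R_i(\tau)\big)_+^2\Big)^{1/2}.$$
The loss is
$$f(x;z)=\Phi_z(\operatorname{clip}x)+C_2\Pi(x)+C_3\sigma(\tau-T)_+ .$$

**Proof of (i).** For large $C_1$, Lemma B.4(b) gives $\tau-\Theta\le\tau^\circ$ throughout $\mathcal X$. The derivative
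$$\partial_v\varphi(j,v)=\beta'(j-\theta^{-1}(v))\,\lambda(\theta^{-1}(v))/\sigma$$
vanishes unless $\theta^{-1}(v)\le j$, so it is at most $\lambda(j)/\sigma$. The dependence of $\Phi_z$ on $A$ therefore contributes at most
$$\frac{2\lambda(\tau^\circ)}\sigma\cdot C\sigma\cdot\frac C{\lambda(\tau^\circ)}\lesssim1\tag{8}$$
to the local Lipschitz constant. All other contributions are $O_*(1)$.

Moreover, $f\ge-T-2$ everywhere. At the origin we have $r=0$ and $A=0$, so $f(0;z)\le2\varphi(0,1)\lesssim1$. This proves (i).

### C.2 Absence of Other Stationary Points

Fix $x$ with $V(A(x))\ge\theta(T-3)$, and let $\mathcal B=B(x,\kappa\sigma)$. We will find a vector $e$ with $\|e\|=O_*(\sigma)$ and $\langle\nabla F,e\rangle\le-1/4$ almost everywhere on $\mathcal B$. By (1), this implies that every $(c\sigma,c/\sigma)$-stationary point has residual below $\theta(T-3)$. Then (7) and Lemma B.1(a) give (ii).

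**Case 1: $\tau\ge T+1$ or $\Pi(x)\ge\sigma$.** If $\tau\ge T+1$, decrease the first coordinate. For large $C_3$, the last term of $f$ dominates.

If $\Pi(x)\ge\sigma$, keep $\tau$ fixed and move at unit speed toward the projection of $x$ onto the product of the balls of radii $2R_i$. The displacement from this projection is a $C$-Lipschitz function of the point. Hence $\Pi$ decreases at rate at least $1/2$ throughout $\mathcal B$, and this dominates for large $C_2$.

**Setup for the remaining cases.** Now $\tau<T+1$ and $\|y_i\|\le3$ for $i\ne*$, so $\mathcal B$ lies in the interior of $\mathcal X$. We will specify a normalized velocity $(\dot\tau,\dot y)$ with $|\dot\tau|=1$ and $\|R\dot y\|=O_*(\sigma)$. Formulas for $\dot y$ apply to the registers $*,0,\dots,k+1$. The other registers have zero weight throughout $\mathcal B$, and we give them $\dot y_i=0$. Let
$$e=\big(\sigma\dot\tau,\ R(\tau)\dot y+\dot\tau R'(\tau)y\big).$$
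By Lemma B.2(b), $\|e\|=O_*(\sigma)$. By the same lemma and (5), the Euclidean velocity that corresponds to $(\dot\tau,\dot y)$ at any $x'\in\mathcal B$ differs from $e$ by $O_*(\kappa)$. The loss is $O_*(1)$-Lipschitz, so we may differentiate in normalized coordinates at a cost of $O_*(\kappa)$.

Replacing $V_z$ by $V$ changes the derivative of the risk by $O_*(\varsigma)$. To see this, apply Lemma 4.3(c) with tolerance $\varsigma/\sigma$, which is the tolerance we supply in Lemma 4.4.

In both cases below, every register with $\|y_i'\|\ge2$ moves inward or is fixed in normalized coordinates. Since $R_i'\le R_i/\sigma^2$ and $\Pi\le2\sigma$ on $\mathcal B$, this gives $\dot\Pi\le2/\sigma$. The last term of $f$ never increases, because we take $\dot\tau=1$ only when $\tau<T-1$.

Let $\Phi$ be $\Phi_z$ with $V$ in place of $V_z$. It now suffices to show $\dot\Phi\le-1/2$ on $\mathcal B$, where dots denote one-sided derivatives. With $h=\theta^{-1}(V(A))$ and $\beta'=\beta'(\tau-\Theta-h)\in[0,1]$, we have
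$$\dot\Phi=(2\beta'-1)\dot\tau+(3-2\beta')\dot\Theta-2\beta'\dot h.\tag{9}$$

**Case 2: $r=r(x)\ge\eta w/2$.** Here $\Theta>0$ throughout $\mathcal B$. Among all $b$ with $\|y-\Psi(b)\|_\tau\le2r$, let $b_0$ minimize
$$q(b)=\sum_iW_i'(\tau)\|y_i-\Psi_i(b)\|^2.$$
Put $\nu_0=y-\Psi(b_0)$, and take
$$\dot\tau=-1,\qquad\dot y=-\gamma\nu_0/r.$$
Then $\|R\dot y\|\lesssim\gamma(r+w)/r\lesssim1$, so $\|e\|\lesssim\sigma$. Registers of norm at least 2 move inward, because codeword blocks have norm 1.

Let $x'\in\mathcal B$ have minimizer $b'$, and put $\nu'=y'-\Psi(b')$ and $r'=r(x')$. For every $b$, the distance $\|y-\Psi(b)\|_\tau$ varies by $O(\kappa\sigma)\le r/100$ over $\mathcal B$. Hence $b'$ was eligible in the choice of $b_0$. Keeping $b'$ fixed bounds the derivative of the minimum at $x'$:
$$\dot r\le-\frac{\sum_iW_i'(\tau')\|\nu_i'\|^2}{2r'}-\gamma\,\frac{\langle\nu',\nu_0\rangle_{\tau'}}{rr'}.\tag{10}$$

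Suppose first that $D_\tau(b',b_0)\le r/2$. Then $\|\nu'-\nu_0\|_{\tau'}\le0.6r'$, so $\langle\nu',\nu_0\rangle_{\tau'}\ge0.4r'^2$. By (10), $\dot r\le-\gamma/3$.

Otherwise, the triangle inequality, the choice of $b_0$ and Lemma B.3(c) give
$$4q(b')\ge\partial_\tau D_\tau(b',b_0)^2\gtrsim\eta^4(\sigma^2+r).$$
By Lemma B.2(c) and (5),
$$\sum_i|W_i'(\tau)-W_i'(\tau')|\lesssim\kappa\sigma^2,\qquad\sum_iW_i'(\tau)\|y_i-y_i'\|^2\lesssim\kappa^2\sigma^2.$$
So the sum in (10) is also at least $c\eta^4(\sigma^2+r)$. The second term of (10) is at most $3\gamma$. By the choice of $\gamma$, we again have $\dot r\le-\gamma/3$.

Since $\ell$ is $1/10$-Lipschitz, it follows that $\dot\Theta\le-C_1\gamma/5$. The calculation (8), with the $C$-Lipschitz function $V$ in place of $V_z$, gives $|\beta'\dot h|\lesssim1$. For large $C_1$, (9) yields $\dot\Phi\le-1$.

**Case 3: $r(x)<\eta w/2$.** Now $\mathcal B$ lies in the interior of $\Sigma$. Put $b=A(x)$ and $\nu=y-\Psi(b)$, and take
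$$\dot y=D\Psi(b)\xi-\frac{\Gamma\sigma}w\nu,\qquad(\dot\tau,\xi)=\begin{cases}(-1,\,0)&\text{if }h(x)\le\tau-2,\\(1,\,0)&\text{if }h(x)\ge\tau+2,\\(1,\,C_0\sigma\xi_0/\lambda)&\text{otherwise.}\end{cases}$$
Here $\xi_0$ is the vector given by Lemma 4.3(b) at $b$.

Since $h(x)\le T-3$, forward motion occurs only when $\tau<T-1$. Lemmas B.2(a) and B.3(a) give $\|R\dot y\|=O_*(\sigma)$. In each register, $\|D\Psi_i\xi\|\lesssim C_0\sigma/w$. For large $\Gamma$, registers of norm at least 2 therefore move inward.

Let $x'\in\mathcal B$, and put $b'=A(x')$, $\nu'=y'-\Psi(b')$ and $r'=r(x')$. By Lemma B.4(b), $\|b'-b\|\lesssim\kappa\sigma/\lambda$. Lemma B.3(a) and (5) then give
$$\dot y=D\Psi(b')\xi-\frac{\Gamma\sigma}w\nu'+\zeta,\qquad\|\zeta\|_{\tau'}\lesssim\frac{\Gamma\kappa\sigma^2}w.$$
By Lemma B.4(a),
$$\|\dot A-\xi\|\lesssim(C_0\eta+\Gamma\kappa)\,\sigma/\lambda.\tag{11}$$

*Points with $r'\ge\gamma(\sigma+\ell(\tau'))$.* The vector $\nu'$ is orthogonal to $D\Psi(b')\xi$. Using Lemma B.2(d) and the inequalities $\sigma^2/w\le w/\ell\le\sigma(\sigma+\ell)/w$, we obtain
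$$\dot r\le\frac{Cw}\ell-\frac{\Gamma\sigma r'}w+\|\zeta\|_{\tau'}\le(C-c\,\Gamma\gamma+C\Gamma\kappa)\frac w\ell\le-2.$$
If $\Theta(x')>0$, then $\dot\Theta\le-C_1$, while $|\beta'\dot h|\lesssim C_0$ by (11). So (9) gives $\dot\Phi\le-1$. The same bound on $\dot r$ shows that $\dot\Theta=0$ at every point with $\Theta(x')=0$.

*Points with $\Theta(x')=0$.* We have $|V(b')-V(b)|\lesssim\kappa\sigma/\lambda$, and $|\theta'|\asymp\sigma/\lambda$ on $[\tau-3,\tau+3]$. We treat the three choices of velocity in turn.

- If $h(x)\le\tau-2$, then $h(x')\le\tau'-1$ and $\beta'=1$. By (11), $|\dot h|\le1/4$. Hence $\dot\Phi=-1-2\dot h\le-1/2$.
- If $h(x)\ge\tau+2$, then $h(x')\ge\tau'$ and $\beta'=0$. Hence $\dot\Phi=-1$.
- Otherwise $|h(x')-\tau|\le3$. By (7), $V(b)\gtrsim\sigma/\lambda$, so Lemma 4.3(b) applies at $b'$. With (11), it gives
$$\dot h=-\frac{\lambda(h(x'))}\sigma\langle\nabla V(b'),\dot A\rangle\ge cC_0-C(C_0\eta+\Gamma\kappa)\ge1.$$
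Hence $\dot\Phi=-1+2\beta'(1-\dot h)\le-1$.

This covers all cases and proves (ii). ∎

## D Analysis of the Extrapolation Algorithm

### D.1 Proof of Lemma 4.5

We use induction on $k$. The case $k=0$ is the hypothesis on $\mathrm{Step}$.

Suppose that line 4 accepts. The decrease bound follows from the accuracy of the estimate. The ratio $\|u\|/2^k$ is unchanged from the recursive call, and $s/2^k\le1/2$. Hence the second bound also holds.

Suppose that line 4 rejects. The decreases of the two recursive calls add up to the required amount. Rejection means that
$$F(x)-F(x+2u_1)<(1-\eta)2^kp+\eta ps_1+2\zeta.$$
Since $F$ is 1-Lipschitz and $s_1\le2^{k-1}$,
$$\|u_1-u_2\|\ge F(x+2u_1)-F(x+u_1+u_2)\ge\eta ps_2-2\zeta\ge2^k\eta p\Big(\frac s{2^k}-\frac34\Big).$$
The parallelogram law now gives
$$\frac{\|u_1+u_2\|^2}{4^kp^2}+\eta^2\Big(\frac s{2^k}-\frac34\Big)_+^2\le\frac12\sum_{i=1}^2\frac{\|u_i\|^2}{4^{k-1}p^2}.$$
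The two induction hypotheses and the convexity of $t\mapsto(t-3/4)_+^2$ complete the proof. ∎

### D.2 Proof of Theorem 4.2

Rescale so that $G=1$. Replace $F$ by its average over balls of radius $\min\{\delta/2,\Delta\}$. The new function is $C^1$ and 1-Lipschitz, with gap at most $2\Delta$. Its $(\delta/2,\epsilon)$-stationary points are $(\delta,\epsilon)$-stationary for the original function. A sampled gradient at a randomly perturbed point is an unbiased gradient estimate of norm at most 1.

**The basic step.** We use one epoch of the method of Cutkosky et al. (2023). Let $m=\lceil CS^2\log H\rceil$ and $D=\delta/(2m)$. Start from $x_0=x$ and $u_1=0$. For $t=1,\dots,m$:

1. set $x_t=x_{t-1}+u_t$;
2. draw a gradient estimate $g_t$ at a uniform point of the segment $[x_{t-1},x_t]$;
3. let $u_{t+1}$ be the projection of $u_t-Dg_t/\sqrt m$ onto the ball of radius $D$.

With $\bar g=\frac1m\sum_tg_t$, the regret bound of online gradient descent gives
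$$\sum_t\langle g_t,u_t\rangle\le-\frac\delta2\|\bar g\|+\frac\delta{2\sqrt m}.$$
The conditional mean of $\langle g_t,u_t\rangle$ is $F(x_t)-F(x_{t-1})$.

Martingale differences of norm at most $b$ in a Hilbert space satisfy $\Pr[\|\sum_{t\le m}X_t\|\ge a]\le2e^{-a^2/(2mb^2)}$ (Pinelis, 1994). Consequently, except with probability $c/H$, both of the following hold:

- $\bar g$ is within $\epsilon/2$ of an average of true gradients in $B(x,\delta/2)$;
- $F(x_m)-F(x)\le-\delta\|\bar g\|/2+\delta\epsilon/8$.

If $\|\bar g\|\le\epsilon/2$, the whole algorithm halts and outputs the stationary point $x$. Otherwise the step returns its displacement. This has norm at most $\delta/2$ and decreases $F$ by at least $\delta\epsilon/8$.

**Repeated extrapolation.** Let $q=\lfloor c(S^{-2}\log H)^{1/3}\rfloor$. If $q=0$, repeating the basic step proves the theorem. Otherwise put $\eta=1/(2q)$ and $k=\lceil2^{14}q^2S^2\rceil$.

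We implement line 3 of Algorithm 1 by averaging $-\langle g,2u_1\rangle$ over gradient estimates $g$ at uniform points of $[x,x+2u_1]$. When $\Lambda\le8S$, a batch of $m'=\lceil Cq^2\rceil m$ estimates is accurate except with probability $c/H$. Assume for now that all basic steps and all estimates succeed.

Let $\mathrm{Step}_0$ consist of $16m'/m$ basic steps. It costs $N_0=16m'$ gradients and guarantees a decrease of $p_0=N_0\delta\epsilon/(8m)$, with $\Lambda_0=4S$. Let $\mathrm{Step}_{i+1}$ be $\mathrm{Double}(k,\cdot)$ run with $\mathrm{Step}_i$ and $p_i$. By Lemma 4.5, we may take
$$p_{i+1}=(1-\eta)2^kp_i,\qquad\Lambda_{i+1}=\frac{\Lambda_i}{1-\eta}\le8S\qquad(i<q).$$

A completed call of $\mathrm{Step}_{i+1}$ makes at most $\frac78\,2^k$ calls to $\mathrm{Step}_i$ and at most $2^k$ estimates. Its cost is therefore at most $N_{i+1}=\frac{15}{16}2^kN_i$. By induction, a call during which the algorithm halts costs at most $\frac{17}{16}2^kN_i+2N_i\le2N_{i+1}$.

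The choice of $q$ ensures that $p_q\le2^{kq}p_0\le\Delta$. Starting from the origin, we repeat $\mathrm{Step}_q$ until the algorithm halts. At most $2\Delta/p_q$ calls complete, so the total cost is at most
$$\frac{4\Delta N_q}{p_q}\le64\,mH\Big(\frac{15}{16}\Big)^q.$$
We stop the algorithm if it exceeds this budget. Each basic step and each estimate uses at least $m$ gradients, so there are at most $64H$ of them. A union bound gives success probability at least $2/3$. ∎

## E Comparison Table

| Result | Access | Bound | Range |
|---|---|---|---|
| Cutkosky et al. (2023) | Gradient queries | $O(S^2H)$ | $S,H\ge1$ |
| Cutkosky et al. (2023) | Gradient queries | $\Omega(S^2H)$ | $1\lesssim H\lesssim S^2$ |
| Theorem 4.1 | Entire sampled losses | $\Omega(S^2H/\log(SH))$ | $S\ge C$, $C\log S\le H\le e^{O(S^2)}$ |
| Theorem 4.1 | Entire sampled losses | $\Omega(S^2H^{1-C/S^2}/\log(SH))$ | $S\ge C$, $H\ge C\log S$ |
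| Theorem 4.2 | Gradient queries | $O\big(S^2H\log H\cdot e^{-c(S^{-2}\log H)^{1/3}}\big)$ | $S\ge1$, $H\ge2$ |
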